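# The Γ-Robust Cutset Polyhedron with Many Edges: Projection, Facets, and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutting planes for Γ-robust network design with static routing are often derived from the polyhedron of a single network cut. Koster, Kutschka, and Raack described its projection onto the capacities $x$ and the dual variables $\pi$ for cuts with one edge. They also gave a sufficient condition under which a facet with the same coefficients on all edges lifts to the cutset polyhedron. We remove these restrictions, assuming rational data and positive nominal demands.

We describe the projection for every number of edges by an extended formulation. It can be constructed in polynomial time if the ratio of deviation to nominal demand takes a bounded number of values. Without this bound, optimization over the projection is NP-hard and no polynomial-size extended formulation exists, even for $\Gamma=1$.

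We also determine all facets of the cutset polyhedron that involve only $x$ and $\pi$. Besides non-negativity constraints there are three classes, one of them new. For a given cut they can be separated in polynomial time, with no bound on the number of ratios. The classification also corrects two earlier facet claims about envelope inequalities.

## 1 Introduction

A network operator has to install capacity before the traffic is known. In the model of Bertsimas and Sim [4], each demand has a nominal value and a maximal deviation, and at most $\Gamma$ demands deviate together. For static routing, dualization turns the design problem into a mixed-integer program. Each edge $e$ then carries an integer capacity $x_e$, flows, and dual variables $\pi_e$ and $p_e^k$.

Strong inequalities for such programs usually come from network cuts. For deterministic demands see Atamtürk [1], Raack et al. [15], and the survey [2]. In the robust setting, Claßen et al. [5] study metric inequalities, and Mattia and Poss [13] study cutset and 3-partition inequalities. Both work with inequalities in the capacity variables.

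The closest work is that of Koster, Kutschka, and Raack [12]. They introduce the robust cutset polyhedron $P_\Gamma(S)$ and its projection $R_\Gamma(S)$ onto $(x,\pi)$. They describe $R_\Gamma(S)$ when the cut $\delta(S)$ has one edge, and show that this description fails for every larger cut. Their main result, Theorem 3.14, concerns non-trivial facets of $R_\Gamma(S)$ of the *uniform* shape $\alpha x(\delta(S))+\beta\pi(\delta(S))\ge\gamma$. Such a facet lifts to $P_\Gamma(S)$ if it contains a solution with unused capacity on two edges, or on the only edge. We know of no later description of $R_\Gamma(S)$ for larger cuts, and of no necessary and sufficient lifting condition. All statements about [12] refer to the preprint of 31 August 2011.

**Contributions of this paper.** We assume rational data and positive nominal demands. Let $q$ be the number of distinct positive ratios of deviation to nominal demand on the cut. If all deviations are the same percentage of the nominal demand, then $q=1$.

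1. Theorem 3.3 describes $R_\Gamma(S)$ for every cut. For fixed $q$ it gives a polynomial-size extended formulation, with no restriction on $\Gamma$ or on the numbers of edges and commodities.
2. Theorem 3.4 replaces Theorem 3.14 of [12] by a classification of all facets of $P_\Gamma(S)$ in the variables $x$ and $\pi$, uniform or not. It yields new *two-part cutset inequalities*. It also shows that Corollaries 3.18 and 3.19 of [12] do not hold as stated. For a given cut, all these facets can be separated in polynomial time, whatever $q$ is (Proposition 4.1).
3. Theorem 4.2 shows that every set partitioning polytope is, up to affine isomorphism, a face of some $R_1(S)$ of polynomial encoding length. Hence the bound on $q$ in the first result cannot be dropped.

**Outline.** Section 2 states the model and eliminates the flows. Section 3 contains the description of the projection and the lifting theorem. Section 4 treats complexity, and Section 5 concludes.

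## 2 Formulations

### 2.1 The Γ-Robust Cutset Polyhedron

Fix a node set $S$ with nonempty cut $\delta=\delta(S)$. Let $K$ be the set of commodities and $Q\subseteq K$ the set of those that cross the cut, oriented away from $S$. Commodity $k$ has a rational nominal demand $\bar d^k>0$ and a rational deviation $\hat d^k\ge0$. The budget $\Gamma$ is an integer with $1\le\Gamma\le|Q|$. We write $v(I)=\sum_{i\in I}v_i$ and $a^+=\max(a,0)$.

Let $y^k_{e+}$ and $y^k_{e-}$ be the fractions of commodity $k$ that leave and enter $S$ on edge $e$, and put $y^k_e=y^k_{e+}+y^k_{e-}$. All variables are non-negative and satisfy

$$\sum_{e\in\delta}(y^k_{e+}-y^k_{e-})=\begin{cases}1&k\in Q,\\0&k\in K\setminus Q,\end{cases}\tag{1a}$$

$$\Gamma\pi_e+\sum_{k\in K}\bar d^ky^k_e+\sum_{k\in K}p^k_e\le x_e\qquad(e\in\delta),\tag{1b}$$

$$\hat d^ky^k_e\le\pi_e+p^k_e\qquad(e\in\delta,\ k\in K).\tag{1c}$$

A *solution* is a point that satisfies (1) and has integral $x$. The polyhedron $P_\Gamma(S)$ is the convex hull of the solutions, and $R_\Gamma(S)$ is its projection onto $(x,\pi)$. The affine hull of $P_\Gamma(S)$ is given by (1a), and $R_\Gamma(S)$ is full-dimensional [12, Corollary 3.1].

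We call $(x,\pi)$ *routable* if it extends to a point satisfying (1). Here $x$ may be fractional. An edge is *slack* if (1b) is strict. Since $\bar d^k>0$, an edge with $x_e=0$ carries no flow, and lowering a flow variable makes its edge slack.

Two operations preserve (1). We may *merge* edges by adding up their variables on one of them. We may also *split* an edge by distributing all its variables in the same proportions over several edges. We use these operations also to pass between cuts with different numbers of edges.

Define

$$f(z)=\bar d(Q)+\Gamma z+\sum_{k\in Q}(\hat d^k-z)^+,\qquad D=f(0),\qquad d_0=\min_{z\ge0}f(z).$$

Thus $D$ is the total peak demand, and $d_0$ is the nominal demand plus the $\Gamma$ largest deviations. On a single edge, $(x,\pi)\ge0$ is routable if and only if $x\ge f(\pi)$. The edge can be slack if and only if $x>f(\pi)$.

Every routable point lies in the cone

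$$C=\{(x,\pi):0\le\Gamma\pi_e\le x_e\text{ for all }e\in\delta\}.$$

Adding $(1,0)$ or $(1,1/\Gamma)$ to $(x_e,\pi_e)$ preserves routability. Hence $C$ is the recession cone of $R_\Gamma(S)$.

### 2.2 Eliminating the Flows

Let $Q^+=\{k\in Q:\hat d^k>0\}$, and put $w^k=\bar d^k/\hat d^k$ for $k\in Q^+$. Sums over $k$ without a stated range run over $Q^+$. Let $0<\eta_1<\dots<\eta_q$ be the distinct values of $1/w^k$, let $\eta_0=0$, and define the *class* $r(k)$ by $1/w^k=\eta_{r(k)}$. We abbreviate $u_e=x_e-\Gamma\pi_e$.

In the next lemma, $v^k_e$ is the part of the deviation of $k$ on $e$ that is covered by $\pi_e$.

**Lemma 2.1.** *A point $(x,\pi)\ge0$ is routable if and only if there are numbers $v^k_e\in[0,\pi_e]$, for $k\in Q^+$ and $e\in\delta$, such that*

$$v^k(\delta)\le\hat d^k,\qquad s_e:=u_e-\sum_kw^kv^k_e\ge0,\qquad s(\delta)\ge D-\sum_k(1+w^k)v^k(\delta).\tag{2}$$

*The last condition is equivalent to $u(\delta)+\sum_kv^k(\delta)\ge D$.*

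*Proof.* Given a routing, delete all backward flows and all flows of $K\setminus Q$. Scale the remaining flows down so that $y^k(\delta)=1$ for $k\in Q$. Put $v^k_e=\min(\hat d^ky^k_e,\pi_e)$. Then $v^k(\delta)\le\hat d^k$ and $p^k_e\ge\hat d^ky^k_e-v^k_e$. So (1b) gives

$$s_e\ge\sum_{k\in Q}(\bar d^k+\hat d^k)y^k_e-\sum_k(1+w^k)v^k_e\ge0.$$

Summing over $e$ completes (2).

Conversely, choose $\lambda\ge0$ with $\lambda(\delta)=1$ and $s_e=\lambda_es(\delta)$. For $k\in Q^+$ set

$$p^k_e=\lambda_e(\hat d^k-v^k(\delta)),\qquad y^k_{e+}=(v^k_e+p^k_e)/\hat d^k.$$

For $k\in Q\setminus Q^+$ set $y^k_{e+}=\lambda_e$. All other $y$ and $p$ variables are zero. Then (1a) and (1c) hold. The left side of (1b) equals

$$\Gamma\pi_e+\sum_kw^kv^k_e+\lambda_e\Big(D-\sum_k(1+w^k)v^k(\delta)\Big)\le x_e.\qquad\square$$

The variables $v$ can be removed as well, by the classical argument for lexicographically maximal flows [14].

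**Lemma 2.2.** *A point $(x,\pi)\in C$ is routable if and only if*

$$u(\delta)+\sum_{r=1}^q(\eta_r-\eta_{r-1})\min_{A\subseteq\delta}\Big\{u(\delta\setminus A)+\sum_{k:\,r(k)\ge r}w^k\min(\hat d^k,\pi(A))\Big\}\ge D.\tag{3}$$

*Proof.* Consider a network with arcs from a source to each $k\in Q^+$ of capacity $\bar d^k$, from $k$ to each $e\in\delta$ of capacity $w^k\pi_e$, and from $e$ to a sink of capacity $u_e$. The conditions of Lemma 2.1, except the last, say that the numbers $w^kv^k_e$ form a feasible flow.

Let $F_r$ be the total flow through the classes $r,\dots,q$. Then $\sum_kv^k(\delta)=\sum_r(\eta_r-\eta_{r-1})F_r$. By the max-flow min-cut theorem, the largest possible $F_r$ is the $r$-th minimum in (3).

One flow attains all these maxima. To construct it, open the source arcs class by class in the order $q,\dots,1$, and augment to a maximum flow each time. A simple augmenting path never lowers the flow on a source arc. ∎

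## 3 Valid Inequalities

### 3.1 Profiles

We regard an edge as $x_e$ unit modules, each with its own share of $\pi_e$. We first identify the lists of shares that are needed for the convex hull.

Let $\omega=(t,\sigma,N)$ with $t\in[0,D]^q$, $\sigma\in\mathbb R$, and $N\in\mathbb Z$. Put

$$\tau^k=\min(\hat d^k,t_{r(k)}),\qquad\phi(z)=\sigma+\Gamma z+\sum_kw^k\min(\tau^k,z)\quad(z\ge0).$$

We call $\omega$ *admissible* if

$$\sigma\ge D-\sum_k(1+w^k)\tau^k\qquad\text{and}\qquad N\ge\phi(\max_k\tau^k),\tag{4}$$

where an empty maximum is zero. This implies $0\le\sigma\le N$ and $N\ge\bar d(Q)>0$.

Let $\psi$ be zero on $(-\infty,\sigma]$ and the inverse of $\phi$ on $[\sigma,\infty)$. It is convex, with slopes in $[0,1/\Gamma]$. The *profile* of $\omega$ is the nondecreasing list

$$\theta_l=\psi(l)-\psi(l-1),\qquad l=1,\dots,N.$$

A *placement* of $\omega$ is a point $(x,\pi)$ obtained by assigning every index $l$ to an edge. Here $x_e$ is the number of indices assigned to $e$, and $\pi_e$ is the sum of their values $\theta_l$.

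The next lemma uses majorization, a standard tool for convexifying symmetric sets; see Kim et al. [11].

**Lemma 3.1.** *Every placement of an admissible $\omega$ is routable. Every routable point with integral $x$ is a convex combination of placements of one admissible $\omega$.*

*Proof.* For the first claim it suffices, by merging, to consider $N$ edges with $(x_l,\pi_l)=(1,\theta_l)$. Put

$$v^k_l=\min(\tau^k,\psi(l))-\min(\tau^k,\psi(l-1))\in[0,\theta_l].$$

By (4), these numbers sum over $l$ to $\tau^k$. For all $\xi\ge0$ we have

$$\xi=\min(\xi,\sigma)+\Gamma\psi(\xi)+\sum_kw^k\min(\tau^k,\psi(\xi)).$$

Hence $s_l=\min(l,\sigma)-\min(l-1,\sigma)\ge0$, and the $s_l$ sum to $\sigma$. Lemma 2.1 applies.

For the second claim, split every edge into $x_e$ unit edges. This gives $N=x(\delta)$ edges, whose $\pi$-values $\vartheta_1\le\dots\le\vartheta_N$ sum to $\Pi=\pi(\delta)$. Take $v$ and $s$ from Lemma 2.1 for these $N$ edges. Put $\sigma=\sum_ls_l$ and $\tilde\tau^k=\sum_lv^k_l$, so that $\tilde\tau^k\le\min(\hat d^k,\Pi)$.

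By continuity, each class $r$ has a threshold $t_r\in[0,\min(\Pi,D)]$ for which $\sum_{r(k)=r}\tau^k=\sum_{r(k)=r}\tilde\tau^k$. Then

$$\sum_{r(k)=r}\min(\tilde\tau^k,z)\le\sum_{r(k)=r}\min(\tau^k,z)\qquad(z\ge0).\tag{5}$$

Indeed, for $z\le t_r$ this holds term by term. For $z\ge t_r$ the right side equals $\sum_{r(k)=r}\tilde\tau^k$.

Since $w^k$ is constant on each class, we obtain $N=\phi(\Pi)$, and $(t,\sigma,N)$ is admissible. Let $z_l=\vartheta_1+\dots+\vartheta_l$. Summing the definition of $s$ over the first $l$ edges and using (5) gives

$$l\le\sigma+\Gamma z_l+\sum_kw^k\min(\tilde\tau^k,z_l)\le\phi(z_l).$$

Thus $\theta_1+\dots+\theta_l=\psi(l)\le z_l$, with equality for $l=N$. So $\theta$ majorizes $\vartheta$. By Rado's theorem [16], $\vartheta$ is then a convex combination of permutations of $\theta$. Merging the unit edges again proves the claim. ∎

There are infinitely many profiles, and their length can be exponential in the input size. The next lemma shows that few of them matter. For a function $h$ on $[0,1/\Gamma]$, put $\Phi_h(\omega)=\sum_{l=1}^Nh(\theta_l)$.

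We use the following result of Hildebrand, Oertel, and Weismantel [9, Theorem 5], which builds on [6, 8].

> **(MIH)** If the total number of variables is fixed, the vertices of the mixed-integer hull of a rational polytope given by inequalities can be computed in polynomial time.

**Lemma 3.2.** *There is a finite set $\Omega$ of admissible triples, all with $N\le(\Gamma+1)D+2$, that has the following property. For every concave $h:[0,1/\Gamma]\to\mathbb R_+$, the minimum of $\Phi_h$ over all admissible triples is attained in $\Omega$.*

*The set depends only on $\Gamma$ and the demands in $Q$. For fixed $q$, it can be computed in polynomial time, together with the distinct values of each profile and their multiplicities.*

*Proof.* We cover the relevant triples by polytopes of dimension at most $3q+3$, on whose mixed-integer hulls $\Phi_h$ extends to a concave function.

*Bounds.* If $\sigma\ge D+1$, then $(t,\sigma-1,N-1)$ is admissible, and its profile arises by deleting a zero. If $N\ge\phi(\max_k\tau^k)+1$, then $(t,\sigma,N-1)$ is admissible, and its profile arises by deleting the last entry. Neither step increases $\Phi_h$. Since $\phi(\max_k\tau^k)\le\sigma+\Gamma D$, we may assume

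$$\sigma\le D+1,\qquad N\le(\Gamma+1)D+2.\tag{6}$$

*Order of the breakpoints.* Sort the constants $0$ and $\hat d^k$, $k\in Q^+$. Choose one of the at most $(|Q|+q)^q$ ways to insert $t_1,\dots,t_q$ into this list after $0$, and impose the resulting weak inequalities. Each $\tau^k$ is now a fixed entry of the list.

Let $z_0=0,z_1,\dots,z_J$ be the list up to the last such entry, so that $z_J=\max_k\tau^k$. The numbers $\xi_j=\phi(z_j)$ are affine in $(t,\sigma)$, and (4) is linear. Put $\xi_{-1}=-\infty$ and $\xi_{J+1}=\infty$. On $[\xi_j,\xi_{j+1}]$ the function $\psi$ has a slope $c_j$ that depends only on the chosen order. Namely, $c_{-1}=0$, and for $j\ge0$,

$$1/c_j=\Gamma+\sum\{w^k:\tau^k\text{ comes after }z_j\text{ in the list}\}.$$

Divide $0,\dots,J$ into at most $2q+1$ blocks: the individual thresholds and the maximal runs of constants. Since $\xi_{j+1}-\xi_j=(z_{j+1}-z_j)/c_j$, the numbers $\xi_j$ within a block differ by constants.

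*Rounding the breakpoints.* For a block with first index $i$, introduce one integer variable $n$, intended to be $\lceil\xi_i\rceil$. As $\xi_i-n$ runs through $(-1,0]$, each number $\kappa_j=\lceil\xi_j\rceil-n$ of the block jumps at most once. So the vector $\kappa$ of the block takes at most $J+2$ values. Choose one of them for each block, put $m_j=n+\kappa_j$, and impose

$$m_j-1\le\xi_j\le m_j\quad(0\le j\le J),\qquad m_0\ge0,\qquad m_J\le N.$$

Within a block, $\kappa$ decides whether $m_{j+1}=m_j$ or $m_{j+1}\ge m_j+1$. At each of the at most $2q$ borders between blocks, choose one of these alternatives and impose it.

Together with (4), (6), and $t\in[0,D]^q$, every set of choices defines a polytope, which we call a *cell*. Its integer variables are $N$ and the block variables. For fixed $q$ there are polynomially many cells. Every mixed-integer point of a cell gives an admissible triple. Every admissible triple satisfying (6) arises in this way, with $m_j=\lceil\xi_j\rceil$.

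*Concavity.* Fix a cell, consider its mixed-integer points, and add the entry $\theta_0=\psi(0)-\psi(-1)=0$ to each profile. The entries whose index is none of the $m_j$ are the following:

- the value $0$, taken $m_0$ times;
- the value $c_j$, taken $m_{j+1}-m_j-1$ times, for each $j<J$ with $m_{j+1}\ge m_j+1$;
- the value $c_J$, taken $N-m_J$ times.

These values are constant on the cell, and their multiplicities are affine. Each remaining index belongs to a maximal run $m_i=\dots=m_j$, and the cell fixes these runs. Since $\xi_{i-1}\le m_i-1\le\xi_i$ and $\xi_j\le m_j\le\xi_{j+1}$, the entry at this index is

$$\big(z_j+c_j(m_j-\xi_j)\big)-\big(z_i-c_{i-1}(\xi_i-m_i+1)\big),$$

which is affine in the variables of the cell.

Hence $\Phi_h$ is an affine function plus a sum of terms $h(\text{affine function})$. This expression is concave on the mixed-integer hull of the cell, so it attains its minimum at a vertex. Let $\Omega$ consist of the triples given by the vertices of all these hulls. For fixed $q$, (MIH) computes them in polynomial time, and the formulas above give the profiles. ∎

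### 3.2 A Complete Description for Every Cut

Let $\Theta$ consist of $0$, $1/\Gamma$, and all values in the profiles of $\Omega$. Let $n_\omega(\theta)$ be the multiplicity of $\theta$ in the profile of $\omega$.

Let $H$ be the set of concave functions $h:[0,1/\Gamma]\to\mathbb R_+$ that are affine between consecutive points of $\Theta$ and satisfy $\sum_\theta n_\omega(\theta)h(\theta)\ge1$ for all $\omega\in\Omega$. We regard $H$ as a polyhedron in $\mathbb R_+^\Theta$. None of $\Omega$, $\Theta$, and $H$ depends on the number of edges.

**Theorem 3.3.** *For every cut, the following statements about a point $(x,\pi)$ are equivalent.*

*(i) $(x,\pi)\in R_\Gamma(S)$.*

*(ii) There are $\lambda\in\mathbb R_+^{\delta\times\Theta}$ and $\mu\in\mathbb R_+^\Omega$ with $\mu(\Omega)=1$ and*

$$x_e=\sum_{\theta\in\Theta}\lambda_{e\theta},\quad\pi_e=\sum_{\theta\in\Theta}\theta\lambda_{e\theta}\quad(e\in\delta),\qquad\sum_{e\in\delta}\lambda_{e\theta}\ge\sum_{\omega\in\Omega}n_\omega(\theta)\mu_\omega\quad(\theta\in\Theta).\tag{7}$$

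*(iii) $(x,\pi)\in C$, and*

$$\sum_{e\in\delta}(\alpha_ex_e+\beta_e\pi_e)\ge1\tag{8}$$

*for every vertex $h$ of $H$ and every choice of one affine piece $\alpha_e+\beta_e\theta$ of $h$ for each edge $e$.*

*For fixed $q$, system (7) can be constructed in polynomial time. Optimization and separation over $R_\Gamma(S)$ are then polynomial.*

*Proof.* For an objective $\alpha x+\beta\pi$, define the concave function $h_0(\theta)=\min_e(\alpha_e+\beta_e\theta)$.

If $h_0$ is negative at $0$ or at $1/\Gamma$, the objective is unbounded below on both $R_\Gamma(S)$ and (7). Otherwise $h_0\ge0$ on $[0,1/\Gamma]$. The cheapest placement of $\omega$ costs $\Phi_{h_0}(\omega)$, so Lemmas 3.1 and 3.2 give

$$\min\{\alpha x+\beta\pi:(x,\pi)\in R_\Gamma(S)\}=\min_{\omega\in\Omega}\sum_{\theta\in\Theta}n_\omega(\theta)h_0(\theta).\tag{9}$$

The right side is also the minimum over (7). The two polyhedra thus have the same minimum for every objective, and (i) and (ii) are equivalent.

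For an inequality (8) we have $h_0\ge h$, so it is valid by (9). Hence (i) implies (iii).

Now assume (iii). Choosing for each edge the piece that is active at $\pi_e/x_e$ gives

$$\sum_{e:\,x_e>0}x_e\,h(\pi_e/x_e)\ge1$$

for all vertices $h$ of $H$. This extends to all $h\in H$, because the recession directions of $H$ are non-negative.

Let $\alpha x+\beta\pi\ge\gamma$ be valid for $R_\Gamma(S)$. Then $h_0\ge0$, and at our point the left side is at least $\sum_{e:\,x_e>0}x_eh_0(\pi_e/x_e)\ge0$. This settles the case $\gamma\le0$. Otherwise scale to $\gamma=1$. The linear interpolant $h$ of $h_0$ on $\Theta$ satisfies $h\le h_0$, and it lies in $H$ by (9). So the inequality holds at our point, and (i) follows.

The last assertion follows from Lemma 3.2 and linear programming. ∎

System (7) is a disjunctive formulation in the sense of Balas [3], with one term per profile. The uniform inequalities of [12] correspond to affine functions $h_0$.

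### 3.3 Lifting

We now determine which inequalities in $x$ and $\pi$ define facets of $P_\Gamma(S)$. The answer involves two sets that belong to a cut with two edges and the same demands:

$$Y=\operatorname{conv}\{(x_1,x_2,\pi_1):(x,\pi)\text{ is routable and }x\in\mathbb Z^2\},$$

$$W=\{(x_1,x_2)\in\mathbb R^2:(x,\pi)\text{ is routable for some }\pi\text{ with }\pi_1=0\}.$$

The polyhedron $Y\subseteq\mathbb R^3$ is full-dimensional. A point is interior to $W$ exactly if it has a routing with $\pi_1=0$ in which both edges are slack. If $d_0\le\lfloor D\rfloor$, we also put

$$\pi^*=\min\{z\ge0:f(z)\le\lfloor D\rfloor\}.$$

**Theorem 3.4.** *Consider an inequality in the variables $x$ and $\pi$ that is not a positive multiple of some $\pi_e\ge0$. It defines a facet of $P_\Gamma(S)$ if and only if it is a positive multiple of one of the following.*

*(a) The cutset inequality $x(\delta)\ge\lceil d_0\rceil$, where $d_0\notin\mathbb Z$, and $|\delta|=1$ or $d_0>1$.*

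*(b) The rounding inequality $\pi^*x(\delta)+\pi(\delta)\ge\pi^*\lceil D\rceil$, where $D\notin\mathbb Z$ and $d_0\le\lfloor D\rfloor$.*

*(c) A two-part cutset inequality*

$$\alpha x(A)+x(B)+\beta\pi(A)\ge\gamma,\tag{10}$$

*where $A$ and $B$ are nonempty and partition $\delta$, $\beta>0$, the inequality $\alpha x_1+x_2+\beta\pi_1\ge\gamma$ defines a facet of $Y$, and the line $\alpha x_1+x_2=\gamma$ contains an integer point of the interior of $W$.*

Classes (a) and (b) are due to [12, Corollaries 3.16 and 3.17]. The sufficiency proof below extends the perturbation argument used there. Class (c) and the completeness of the list are new.

*Proof.* A *root* is a solution that satisfies the inequality with equality. A valid inequality with a nonempty proper face defines a facet exactly if every equation that holds on all roots is a combination of (1a) and the inequality's own equation.

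**Sufficiency.** Validity of (a) and (c) follows by merging. For (b), merge all edges into one. The case $x\ge\lceil D\rceil$ is clear, so let $j=\lceil D\rceil-x\ge1$. Convexity of $f$ gives

$$f(\pi/j)\le x/j+(1-1/j)\lceil D\rceil=\lfloor D\rfloor.$$

Hence $\pi\ge j\pi^*$, as required.

Put $(A,B)=(\emptyset,\delta)$ in case (a) and $(A,B)=(\delta,\emptyset)$ in case (b). The following roots exist.

- In case (a), put capacity $\lceil d_0\rceil$ on any one edge and let $\pi_e$ minimize $f$. This edge can be made slack. If $|\delta|\ge2$, then $\lceil d_0\rceil\ge2$, and splitting gives a root in which any two prescribed edges are slack.
- In case (b), do the same with capacity $\lceil D\rceil\ge2$ and $\pi=0$. Another root has $(x_e,\pi_e)=(\lfloor D\rfloor,\pi^*)$, where $\pi^*>0$.
- In case (c), the interior point gives, for all $e\in A$ and $e'\in B$, a root with $\pi(A)=0$ in which $e$ and $e'$ are slack. Another root has $\pi(A)>0$, because the facet of $Y$ does not lie in the plane $\pi_1=0$.

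Take an equation that holds on all roots. On a slack edge $e$ we can increase any $p^k_e$, so these variables have coefficient zero. After increasing $p^k_e$ we can add a small flow in both directions. So $y^k_{e+}$ and $y^k_{e-}$ have opposite coefficients.

If $e$ and $e'$ are slack together, a small circulation through them shows that $y^k_{e+}$ and $y^k_{e'+}$ have equal coefficients. Such pairs connect all edges. After subtracting multiples of (1a), the equation therefore has the form $\alpha'x+\beta'\pi=\gamma'$.

On a slack edge $e\in B$ we can increase $\pi_e$, so $\beta'_e=0$. Merging all of $B$ into any one of its edges preserves roots, so $\alpha'$ is constant on $B$. Merging $A$ into $e\in A$ or into $e'\in A$ shows that

$$(\alpha'_e-\alpha'_{e'})x(A)+(\beta'_e-\beta'_{e'})\pi(A)=0$$

on all roots. If $A\neq\emptyset$, one root has $x(A)>0=\pi(A)$ and another has $\pi(A)>0$. Thus $\alpha'$ and $\beta'$ are constant on $A$.

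The equation now involves only $x(A)$, $x(B)$, and $\pi(A)$, and it is a multiple of the given one. This is immediate in case (a). It follows from the two roots with different capacities in case (b), and from the facet property for $Y$ in case (c).

**Necessity.** Let $\sum_e(\alpha_ex_e+\beta_e\pi_e)\ge\gamma$ define a facet. It is not equivalent to $\pi_e\ge0$ by assumption. It is not equivalent to (1b), which contains $p$-variables. So each edge $e$ has a root with $\pi_e>0$ and a root in which $e$ is slack. In both, $x_e\ge1$.

On a slack edge we can increase $\pi_e$, so $\beta_e\ge0$. Also $\alpha_e\ge0$, since capacity can always be added. The roots just mentioned now give $\gamma>0$. The solution with capacity $\lceil D\rceil$ on $e$ alone and $\pi=0$ then gives $\alpha_e>0$. Put

$$A=\{e:\beta_e>0\},\qquad B=\delta\setminus A.$$

*Step 1: a root with a slack edge has $\pi(A)=0$.* Let $e$ be slack, and let $e'$ be any edge, possibly $e$ itself. Multiply the variables $y,p,\pi$ of $e'$ by $1-\varepsilon$. Put the removed flow on $e$, and increase each $p^k_e$ by $\hat d^k$ times the flow of $k$ that was added. We call this a *shift* from $e'$ to $e$. For small $\varepsilon>0$ it gives a solution. The only change in $(x,\pi)$ is that $\pi_{e'}$ drops by $\varepsilon\pi_{e'}$. Validity forces $\beta_{e'}\pi_{e'}=0$.

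*Step 2: the coefficients are constant on $A$ and on $B$.* For $e,e'\in B$, take a root in which $e$ is slack and merge $e$ into $e'$. Validity gives $\alpha_e\le\alpha_{e'}$. The same argument works for $e,e'\in A$, because then $\pi_e=0$ by Step 1. By symmetry, $\alpha$ is constant on each part. For $e,e'\in A$, merging $e$ into $e'$ in a root with $\pi_e>0$ now gives $\beta_e\le\beta_{e'}$. So $\beta$ is constant on $A$.

*Step 3: the case $A=\emptyset$.* The inequality is a multiple of $x(\delta)\ge\lceil d_0\rceil$. Merging all edges of a root with a slack edge gives $\lceil d_0\rceil>f(\pi(\delta))\ge d_0$.

If $\lceil d_0\rceil=1$, every root uses exactly one edge. It therefore satisfies $x_e=y^k_{e+}-y^k_{e-}$ for all $e\in\delta$ and $k\in Q$. For $|\delta|\ge2$ this is an additional equation, which is impossible. So we are in case (a).

*Step 4: the case $B=\emptyset$.* Write the inequality as $\alpha x(\delta)+\beta\pi(\delta)\ge\gamma$. A root with a slack edge has $\pi=0$, and hence $x(\delta)>D$. Validity at $(\lceil D\rceil,0)$ forces $x(\delta)=\lceil D\rceil$. So $D\notin\mathbb Z$ and $\gamma=\alpha\lceil D\rceil$.

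A root with $\pi(\delta)>0$ has $x(\delta)\le\lfloor D\rfloor$, so $d_0\le\lfloor D\rfloor$. This root satisfies (b), which gives $\beta\le\alpha/\pi^*$. Validity at $(\lfloor D\rfloor,\pi^*)$ gives $\beta\ge\alpha/\pi^*$. So we are in case (b).

*Step 5: both parts are nonempty.* Scale the inequality to the form (10). The map to $(x(A),x(B),\pi(A))$ sends $P_\Gamma(S)$ onto $Y$. Under a surjective linear map, preimages of faces are faces and strict inclusions are preserved. Hence the corresponding inequality defines a facet of $Y$.

Call $(x(A),x(B))$ the *trace* of a root. Merging $A$ and $B$ into one fixed edge each turns a root into a *merged root* with the same trace. Suppose a root with a slack edge has $x(A)\ge1$ and $x(B)\ge1$. After merging and, if necessary, a shift, both edges are slack. By Step 1, the trace is then the integer point required in (c).

Assume there is no such root. We derive a contradiction. By Step 1, the roots with a slack edge have exactly two traces,

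$$T_1=(a,0)\quad\text{and}\quad T_2=(0,b),\qquad\text{where }\alpha a=b=\gamma.$$

All traces lie in the triangle with vertices $0,T_1,T_2$.

A convex combination of merged roots is again a root if its trace is integral. It has a slack edge if a root with a slack edge occurs with positive weight. Consequently, any further trace $T_3=(\xi,\zeta)$ lies off the segment $T_1T_2$, and the triangle $T_1T_2T_3$ has no integer points except its vertices. By Pick's formula its area is $1/2$, that is,

$$b\xi+a\zeta=ab-1.$$

Thus $a$ and $b$ are coprime, and $\xi$ is determined modulo $a$. Since $0\le\xi<a$, there is at most one further trace. In particular, the traces are affinely independent.

For a root, let $\nu\in\mathbb R^K$ be the vector of net flows leaving $S$ on $B$. It is zero for trace $T_1$, and it is the incidence vector of $Q$ for trace $T_2$. The vectors $\nu$ of the roots with trace $T_3$, if there are any, form a convex set. We claim that this set has empty interior.

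Otherwise two merged roots with trace $T_3$ have vectors $\nu$ that differ only in one coordinate $k\in Q$, by some $\varepsilon>0$. Combine the $B$-edge of the root with the larger value and the $A$-edge of the other root. Commodity $k$ now has total net flow $1+\varepsilon$. Dividing its flows by $1+\varepsilon$ gives a root with trace $T_3$ and a slack edge, which is impossible.

So there is $\rho\in\mathbb R^K\setminus\{0\}$ such that $\rho^\top\nu$ depends only on the trace. By affine independence, $\rho^\top\nu$ equals an affine function of $x(A)$ and $x(B)$ on all roots. This equation has nonzero flow coefficients on $B$ and none on $A$. It is therefore not a combination of (1a) and the equation of (10), a contradiction. ∎

Let $P_\Gamma$ be the polyhedron of the dualized formulation on the whole network [12, Section 2.2].

**Corollary 3.5.** *If both shores of the cut are connected, Theorem 3.4 also holds with $P_\Gamma$ in place of $P_\Gamma(S)$, for inequalities in the variables $x_e,\pi_e$ with $e\in\delta$.*

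*Proof.* With connected shores, every facet-defining inequality of $P_\Gamma(S)$ other than a model constraint defines a facet of $P_\Gamma$ [12, Lemma 3.15]. Conversely, every solution of (1) extends to the network by routing inside the shores and installing enough capacity there. So $P_\Gamma$ projects onto $P_\Gamma(S)$, and the preimage argument of Step 5 applies. ∎

**Example 3.6.** Let $\Gamma=1$, and let $Q$ consist of two commodities with $\bar d^k=\hat d^k=4/5$. Then $d_0=12/5$, $D=16/5$, and $\pi^*=1/5$. Consider

$$x(A)+2x(B)+5\pi(A)\ge4.\tag{11}$$

It follows from (a) if $x(B)\ge1$, and from (b) if $x(B)=0$. It is tight at the affinely independent points $(4,0,0)$, $(3,0,1/5)$, and $(2,1,0)$ of $Y$. For the last point, send $2/5$ of each commodity over the second edge, with $\pi_2=8/25$. The loads are $48/25<2$ and $24/25<1$. So (11) defines a facet of type (c) for every partition into nonempty sets $A$ and $B$.

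On two edges, the point $x=(12/5,3/5)$, $\pi=(0,1/5)$ is routable: send $1/4$ of each commodity over the second edge. Its sum $(3,1/5)$ is feasible on a single edge, so the point satisfies every valid uniform inequality. It violates (11).

**Remark 3.7.** By Theorem 3.4, the only uniform facets of $P_\Gamma(S)$, apart from non-negativity, are (a) and (b). This contradicts Corollaries 3.18 and 3.19 of [12], which state that upper and lower envelope inequalities lift.

The data of Figure 2 in [12] allow a direct check. There $\Gamma=3$, $\bar d(Q)=9/5$, and $\hat d=(11,8,6,6,3,1)/5$. The envelope inequalities

$$3x(\delta)-5\pi(\delta)\ge14\qquad\text{and}\qquad7x(\delta)+10\pi(\delta)\ge59$$

meet the hypotheses of those corollaries. The roots of the first have $(x(\delta),\pi(\delta))=(7,7/5)$ or $(8,2)$. Those of the second have $(7,1)$ or $(8,3/10)$. All four points satisfy $x=f(\pi)$, so every capacity constraint is tight on both faces, and neither face is a facet of $P_\Gamma(S)$. The validity of the envelope inequalities, and their facet property for $R_\Gamma(S)$, are not affected.

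## 4 Computational Complexity

### 4.1 Separating the Lifted Facets

**Proposition 4.1.** *For a given cut and arbitrary $q$, the triples $(\alpha,\beta,\gamma)$ of Theorem 3.4(c) can be listed in polynomial time. The inequalities (a)–(c) can be separated in polynomial time.*

*Proof.* For two edges, each minimum in (3) is a minimum of at most $4(|Q|+1)$ affine functions on $\mathbb R^4$. The hyperplanes on which two of these functions agree divide $\mathbb R^4$ into polynomially many regions. The left side of (3) is concave, and it is affine on each region. So it is the minimum of polynomially many affine functions, and we can compute an inequality description of the routable set.

By (9) and the bound in Lemma 3.2, the two-edge polyhedron $R_\Gamma(S)$ is the sum of $C$ and the mixed-integer hull of the routable points with $x_1+x_2\le(\Gamma+1)D+2$. We compute this hull by (MIH). Projection and facet enumeration in fixed dimension then give the facets of $Y$ and $W$. For each facet of $Y$, the condition on the interior of $W$ is an integer feasibility problem in two variables. This yields the list.

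For a listed triple, we minimize the left side of (10) edge by edge, as for flow-cutset inequalities [1]. Put $e$ into $A$ if $\alpha x_e+\beta\pi_e<x_e$, and into $B$ otherwise. If one part is empty and $|\delta|\ge2$, move the edge that raises the left side least. Inequalities (a) and (b) are checked directly. ∎

### 4.2 Hardness of the Projection

With commodity-dependent flow costs, optimization over a cutset polyhedron is NP-hard already for deterministic demands [2]. The projection $R_\Gamma(S)$ has no flow variables, so a different argument is needed. We use the familiar encoding of several equations as the digits of one number.

For a 0/1 matrix $M$ with $n\ge1$ columns, let $Z_M=\operatorname{conv}\{z\in\{0,1\}^n:Mz=\mathbf 1\}$.

**Theorem 4.2.** *Given $M$, one can construct in polynomial time an instance with $\Gamma=1$, $2n+1$ edges, and $4n+1$ commodities, together with a valid inequality whose face in $R_1(S)$ is affinely isomorphic to $Z_M$. All deviations are equal, and none exceeds the corresponding nominal demand.*

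*Proof.* *The instance.* Put $m=2n$ and $i'=m+1-i$. Write the equations $M(x_1,\dots,x_n)^\top=\mathbf 1$ and $x_i+x_{i'}=1$, $i\le n$, as one system $\tilde Mx=\mathbf 1$ with $\ell$ rows. Its non-negative integer solutions correspond to the 0/1 points of $Z_M$. For $1\le i\le m$ define

$$c=(m+2)^3,\qquad g_i=c-ii',\qquad J_i=m+i,\qquad G=g_1\cdots g_n,\qquad L=2mc(n+1)+1,$$

$$a_i=\sum_{j=1}^\ell\tilde M_{ji}L^{j-1},\qquad a_0=\sum_{j=1}^\ell L^{j-1},\qquad\varepsilon=\frac1{2mc^2GL^\ell}.$$

Note that $g_i=g_{i'}>0$. Define $V_i$ by

$$J_i/V_i=1/g_i+\varepsilon a_i.$$

Then $0\le J_ig_i-V_i\le J_ig_i^2\varepsilon a_i\le1$. Put $w_1=(V_1-1)/(m+2)$ and $w_i=V_i-V_{i-1}$ for $i\ge2$. We claim that

$$1\le w_1<w_2<\dots<w_m.\tag{12}$$

If each $V_i$ is replaced by $J_ig_i=i^3-i^2+(c-m^2-m)i+mc$, the resulting numbers satisfy

$$2\le w_1<c-(m+2)^2,\qquad w_2=c-m^2-m+4,\qquad w_{i+1}-w_i=6i-2\quad(i\ge2).$$

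The replacement changes each $w_i$ by at most $1$, so (12) follows.

All commodities cross the cut and have the same deviation $\hat d$. Group $1$ has $m+2$ commodities, and each group $i=2,\dots,m$ has one. The nominal demand in group $i$ is $w_i\hat d\ge\hat d$. Groups $1,\dots,i$ together contain $J_i+1$ commodities, whose values $w^k$ sum to $V_i-1$. In particular, $D=\hat d(J_m+V_m)$. Since $J_m+V_m>1$, we can choose a rational $\hat d\in[n,n+1]$ with

$$D\equiv\sum_{i=1}^n1/g_i+\varepsilon a_0\pmod1.$$

The edges are $0,1,\dots,m$. All numbers have polynomial encoding length.

*The face.* Put $\rho_0=0$ and $\rho_i=(1/w_i+1/w_{i+1})/2$, where $1/w_{m+1}$ is read as $0$. For a routable point, with $v$ and $s$ from Lemma 2.1,

$$\begin{aligned}\pi_0+\sum_{e}\Big((1+\rho_e)u_e+\pi_e\sum_k(1-\rho_ew^k)^+\Big)&\ge\sum_e\Big((1+\rho_e)u_e+\sum_k(1-\rho_ew^k)v^k_e\Big)\\&=u(\delta)+\sum_kv^k(\delta)+\sum_e\rho_es_e\ \ge\ D.\end{aligned}\tag{13}$$

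Let $F$ be the face on which the first expression equals $D$. Equality forces $\pi_0=0$, and hence $v^k_0=0$. For $i\ge1$ it forces $s_i=0$. It also forces $v^k_i=\pi_i$ for $k$ in groups $1,\dots,i$, and $v^k_i=0$ for the other groups. Therefore

$$\pi_i=x_i/V_i\quad(i\ge1),\qquad\sum_{i=1}^mx_i/V_i\le\hat d,\qquad x_0=D-\sum_{i=1}^m(1+J_i/V_i)x_i.\tag{14}$$

Conversely, suppose that $x_1,\dots,x_m\ge0$, $\pi_0=0$, and (14) holds. The same choice of $v$ satisfies (2), with $s_0=x_0=D-\sum_k(1+w^k)v^k(\delta)\ge0$. It gives equality in (13).

Thus $F$ is affinely isomorphic to the convex hull of the vectors $x\in\mathbb Z_+^m$ with

$$\sum_{i=1}^mx_i/V_i\le\hat d,\qquad\sum_{i=1}^m(1/g_i+\varepsilon a_i)x_i\equiv\sum_{i=1}^n1/g_i+\varepsilon a_0\pmod1.\tag{15}$$

The congruence expresses that $x_0$ is an integer.

*Decoding.* A non-negative integer solution of $\tilde Mx=\mathbf 1$ satisfies the congruence with equality, since $g_i=g_{i'}$. It also has $\sum_ix_i/V_i\le\sum_ix_i=n\le\hat d$.

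Conversely, (15) gives $\sum_ix_i\le2mc(n+1)<L$. So the entries of $\tilde Mx$ are the base-$L$ digits of $\sum_ia_ix_i$, and this number is below $L^\ell$. Multiplying the congruence by $G$ shows that $G\varepsilon(\sum_ia_ix_i-a_0)$ is an integer. Its absolute value is less than $1$, so it is zero. Comparing digits gives $\tilde Mx=\mathbf 1$. ∎

**Corollary 4.3.** *If $q$ and the number of edges are unrestricted, linear optimization over $R_\Gamma(S)$ is NP-hard. Moreover, these polyhedra have no linear extended formulations of size polynomial in the input length. Both statements hold for $\Gamma=1$ and equal deviations $\hat d^k\le\bar d^k$.*

*Proof.* The first expression in (13) has minimum $D$ exactly if $Z_M\ne\emptyset$. Deciding this is the NP-complete problem EXACT COVER [10].

The stable set polytope of a graph is affinely isomorphic to the polytope $Z_M$ with one equation $z_i+z_j+z_{ij}=1$ per edge. Fiorini et al. [7] construct graphs on $N$ nodes whose stable set polytopes need $2^{\Omega(\sqrt N)}$ inequalities in every extended formulation. An extended formulation of a polyhedron gives one for each of its faces with no more inequalities. The instances of Theorem 4.2 have length polynomial in $N$, so the claim follows. ∎

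## 5 Concluding Remarks

On cuts with many edges, the projection $R_\Gamma(S)$ is much more complicated than the set of its facets that lift. The projection has a compact formulation when the number of ratios $\hat d^k/\bar d^k$ is bounded, and has none in general. The facets that lift distinguish at most two kinds of edges. On a given cut they can be separated in polynomial time for any number of ratios.

We have not tested the two-part cutset inequalities computationally. Their coefficients are obtained from a three-dimensional polyhedron, and we have no closed formula for them. It is also open whether the degree of the polynomial running time for optimization in Theorem 3.3 must grow with $q$.
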